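\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Keq}{K_{\mathrm{eq}}}

\title{How Many Generating Vectors Does a Pairwise Negatively Dependent
Rank-1 Lattice Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wnuk and Gnewuch [arXiv:1903.02261] proved that a randomly shifted and jittered
rank-1 lattice with a prime number $N$ of points is pairwise negatively
dependent if it is drawn uniformly from all $(N-1)^{d-1}$ lattices, and that a
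fixed generating vector is in general not enough. We ask how much of this random
choice is needed. In fixed dimension $d\ge2$ the least number of generating
vectors turns out to be polylogarithmic in $N$, and the least entropy of the
lattice has exact order $\log\log N$. The probabilities must be very unequal:
every distribution that works charges a poor lattice, of Zaremba index
$O(\sqrt N\log N)$, with probability $O(\log N/\sqrt N)$. A list of equally
likely generating vectors must therefore have polynomial length. For fixed $N$
we determine the exact exponential growth rate in $d$ of the number of
generating vectors. It is smaller than $2e$ and tends to $2e$ as $N\to\infty$.
\end{abstract}

\section{Introduction}

The integral of a function $f$ over $[0,1)^d$ is often estimated by the average
of $f$ over random points $p_1,\dots,p_N$. If each point is uniformly
distributed and the points are exchangeable, one speaks of a \emph{sampling
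scheme}. Independent points give the Monte Carlo (MC) estimator. Dependent
points can be much better, but also much worse, so one looks for conditions
that exclude the second possibility.

One such condition was studied by Lemieux \cite{Lem18}. A sampling scheme is
\emph{pairwise negatively dependent} if
\begin{equation}\label{PND}
\Prob(p_1\in Q,\ p_2\in R)\le \Prob(p_1\in Q)\,\Prob(p_2\in R)
\end{equation}
for all boxes $Q=[q,1)$, $R=[r,1)$ with $q,r\in[0,1)^d$. If, for instance, $f$
is the distribution function of a finite measure, then integrating \eqref{PND}
over $q$ and $r$ shows that the variance is at most that of MC. Lemieux verified
the condition for scrambled $(0,m,2)$-nets. Wiart, Lemieux and Dong \cite{WLD21}
showed that a scrambled digital $(t,m,d)$-net satisfies its lower orthant
version if and only if $t=0$. Related notions are compared in \cite{DG21,WGH19}.

For lattices the basic result is due to Wnuk and Gnewuch \cite{WG19}, see also
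\cite[Section 4.2]{WGH19}. For prime $N$ they choose a rank-1 lattice uniformly
at random, shift it randomly on the grid of mesh $1/N$, and jitter each point in
its grid cell. This \emph{RSJ rank-1 lattice} satisfies \eqref{PND}. They also
argue that the randomization is minimal, in the sense that none of the three
steps can be omitted. For the first step the evidence is one fixed generating
vector with $N=5$ and $d=2$. This leaves open the whole range between one
lattice and all $(N-1)^{d-1}$ of them, and we know of no later work on it.

Keep the shift and the jittering, and call a distribution $\nu$ of the lattice
\emph{admissible} if \eqref{PND} holds. Let $K(N,d)$ be the least size of the
support of an admissible $\nu$. Let $\Keq(N,d)$ be the least length of a list of
lattices, with repetitions allowed, such that a uniform choice from the list is
admissible. In this note we show that for fixed $d\ge2$ and all large primes $N$
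\[
c_d(\log N)^{d-1}\le K(N,d)\le(\log N)^{100d^3},
\qquad\text{whereas}\qquad \Keq(N,d)\ge \frac{c\sqrt N}{\log N}
\]
(Theorems \ref{Main}, \ref{Collision} and \ref{Poor}). The gap arises because
\eqref{PND} forces poor lattices to occur, and to occur rarely. In particular,
drawing the generating vector from a set of good ones, an idea used for example
in \cite{KKNU19}, is incompatible with \eqref{PND} for this scheme if ``good''
means a Zaremba index of at least $N^{1/2+\epsilon}$. For fixed $N$ we show that
$K(N,d)^{1/d}$ and $\Keq(N,d)^{1/d}$ tend to the same explicit limit
$\kappa_N<2e$ (Theorem \ref{HighDim}).

The proof in \cite{WG19} uses that different coordinates of the pair $(p_1,p_2)$
are independent. This holds only for the uniform distribution, so a different
argument is needed. Thinning out the uniform distribution directly does not give
our bound either, because for many boxes it satisfies \eqref{PND} with almost no
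room to spare. We therefore first create room by lowering the weights of
lattices with short dual vectors, and thin out afterwards. The thinning is an
instance of the sensitivity sampling of Langberg and Schulman \cite{LS10}.
Concentration inequalities were applied to random families of lattices by Du and
Dick \cite{DD26}, who bound the star discrepancy of a union of about $N$ shifted
Korobov lattices.

\section{RSJ Rank-1 Lattices with a Prescribed Distribution}

\subsection{Lattices and Their Duals}

Let $N$ be an odd prime and $d\ge2$. Put $n=N-1$, $\ell=\log N$,
$[k]=\{1,\dots,k\}$ and $e(y)=\exp(2\pi\mathrm{i}y)$. We represent
$\F=\Z/N\Z$ by the integers in $(-N/2,N/2)$ and write $\F^*=\F\setminus\{0\}$.
Except in Section \ref{SecDim}, $N$ is large in terms of $d$, and the constants
in $O(\cdot)$, $\ll$ and $\gg$ depend only on $d$.

A \emph{lattice} is a set $L=\F g$ with a generating vector $g\in(\F^*)^d$. The
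set $\cL_d$ of lattices has $n^{d-1}$ elements, and the sets
$L^*=L\setminus\{0\}$ partition $(\F^*)^d$. The \emph{dual} and the
\emph{Zaremba index} of $L$ are
\[
L^\perp=\{h\in\F^d: h\cdot g=0\},\qquad
\rho(L)=\min_{0\ne h\in L^\perp}r(h),\qquad
\text{where } r(h)=\prod_i\max(1,|h_i|).
\]
We write $\Prob_\nu,\E_\nu$ if $L$ has distribution $\nu$, and drop the subscript
for the uniform distribution. With
$\hat f(h)=N^{-d}\sum_xf(x)e(-h\cdot x/N)$ we have
\begin{equation}\label{Poisson}
\sum_{x\in L}f(x)=N\sum_{h\in L^\perp}\hat f(h).
\end{equation}
We use without comment that $\Prob(h\in L^\perp)\le1/n$ for $h\neq0$, and that
for $s\le d$
\[
\sum_{h\in\F^s}\frac1{r(h)}\ll\ell^s,\qquad
\#\{h\in\F^s:r(h)\le y\}\ll y\,\ell^{s-1}.
\]
For $a\in[N]$ and $k\in\F$ let
\[
\Phi_a(k)=\Big|\sum_{x=1}^ae(kx/N)\Big|^2=\sum_{j\in\Z}(a-|j|)_+\,e(jk/N).
\]
Then $\Phi_a(k)\le\min(a,N/|k|)^2$, and $\Phi_a(k)\ge a^2/3$ if $a|k|\le N/2$.

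\subsection{The Sampling Scheme}

Draw $L$ from $\nu$ and list its elements in uniformly random order
$y_1,\dots,y_N$. Independently of this and of each other, draw $S$ uniformly
from $\F^d$ and $J_1,\dots,J_N$ uniformly from $[0,1/N)^d$. The sampling scheme is
\[
p_j=\frac{y_j+S}{N}+J_j \mod 1,\qquad j=1,\dots,N.
\]
Let $X=y_2-y_1$. Given $L$, it is uniform on $L^*$. Thus each $X_i$ is uniform on
$\F^*$, and the $X_i$ are independent exactly when $\nu$ is uniform. For
$a,b\in[N]$ define $t_{a,b}:\F\to[0,1]$ by
\[
t_{a,b}(x)=\frac{\#\{(j,k)\in[a]\times[b]: j-k\equiv x\}}{\min(a,b)}.
\]
This is an average of indicator functions of cyclic intervals that contain $0$
and have $\max(a,b)$ elements. Moreover $t_{b,a}(x)=t_{a,b}(-x)$. Counting the
pairs with $a<j\le N$ gives
\begin{equation}\label{Compl}
1-t_{a,b}(x)=\frac{\#\{(j,k)\in[N-a]\times[b]: j+k-1\equiv -x\}}{b}
\qquad(b\le a).
\end{equation}

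\begin{lemma}\label{Criterion}
The distribution $\nu$ is admissible if and only if
\begin{equation}\label{Crit}
\E_\nu\prod_{i=1}^dt_{a_i,b_i}(X_i)\le\prod_{i=1}^d\frac{\max(a_i,b_i)}N
\qquad\text{for all }a,b\in[N]^d.
\end{equation}
\end{lemma}

\begin{proof}
Because of the jittering, both sides of \eqref{PND} are affine in each of the
$2d$ variables $q_i,r_i$ between consecutive multiples of $1/N$. Hence it
suffices to consider $q_i=1-a_i/N$ and $r_i=1-b_i/N$. The cell $y_1+S$ of $p_1$
is uniform on $\F^d$ and independent of $X$, and the cell of $p_2$ is $y_1+S+X$.
So the left side of \eqref{PND} equals
$\E_\nu\prod_i\big(\min(a_i,b_i)\,t_{a_i,b_i}(X_i)/N\big)$. The right side equals
$\prod_i(a_ib_i/N^2)$.
\end{proof}

Taking $\min(a_i,b_i)=1$, we see that an admissible $\nu$ satisfies
\begin{equation}\label{Corner}
\Prob_\nu\Big(X\in\prod_i I_i\Big)\le\prod_i\frac{k_i+1}N
\qquad\text{if } I_i=\pm\{1,\dots,k_i\}\bmod N,\quad 0\le k_i\le n.
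\end{equation}

We call the following functions on $\F$ \emph{bumps}:
\begin{enumerate}
\item[a)] $t_{a,b}\,1_{\F^*}$, where $\max(a,b)\ge2$;
\item[b)] $x\mapsto\#\{(j,k)\in[a]\times[b]:j+k-1\equiv\pm x\}/\min(a,b)$, where
$a+b\le N$ and the sign is fixed.
\end{enumerate}
There are at most $3N^2$ bumps. The \emph{width} of a bump $f$ is its mean
$w=w(f)=n^{-1}\sum_xf(x)$ over $\F^*$, and $w\ge1/n$. Every bump takes values in
$[0,1]$, vanishes at $0$ and for $|x|>2wN$, and has variation
$\sum_x|f(x+1)-f(x)|\le4$. Summation by parts gives
\begin{equation}\label{Decay}
|\hat f(k)|\le\min(w,1/|k|),\qquad k\in\F.
\end{equation}
A \emph{product of bumps} is a function $f(x)=\prod_{i\in u}f_i(x_i)$ on $\F^d$,
where $\emptyset\ne u\subseteq[d]$ and the $f_i$ are bumps. For such $f$ put
\[
V(f)=N\prod_{i\in u}w(f_i),\quad v(f)=\min(1,V(f)),\quad
\Delta_f(L)=\sum_{x\in L^*}f(x)-n\prod_{i\in u}w(f_i).
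\]
Then $\E\Delta_f=0$, and $\Delta_f$ vanishes identically if $|u|=1$.

\section{Pairwise Negative Dependence with Few Generating Vectors}

We begin with the thinning step. It reproduces each $\Delta_f$ on average, up to
a small multiple of $v(f)$.

\begin{lemma}\label{Envelope}
There is a function $D:\cL_d\to[1,\infty)$ with $\E D\ll\ell^d$ such that
$|\Delta_f|\ll v(f)D$ for every product of bumps $f$.
\end{lemma}

\begin{proof}
Let
\[
D(L)=1+\sum_{0\ne h\in L^\perp}\frac N{r(h)}+\sum_{x\in L^*}\frac{N^{d-1}}{r(x)}.
\]
Since $\Prob(x\in L)=n^{1-d}$ for $x\in(\F^*)^d$, we have $\E D\ll\ell^d$. As
$N\hat f(0)=n\prod w(f_i)+O(1)$, formulas \eqref{Poisson} and \eqref{Decay} give
$|\Delta_f|\ll D$. On the support of $f$ we have $r(x)\le2^dN^{d-1}V(f)$. Hence
also $|\Delta_f|\le\sum_{x\in L^*}f(x)+V(f)\ll V(f)D$.
\end{proof}

\begin{lemma}\label{Thinning}
Let $\nu_0$ have density at most $2$ with respect to the uniform distribution on
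$\cL_d$, and let $0<\delta\le1$. There is a distribution $\nu$ supported on
$O(\ell^{4d+1}\delta^{-2})$ lattices such that
$|\E_\nu\Delta_f-\E_{\nu_0}\Delta_f|\le\delta\,v(f)$ for every product of bumps $f$.
\end{lemma}

\begin{proof}
Put $Z=\E_{\nu_0}D$, so that $1\le Z\ll\ell^d$. Draw $L_1,\dots,L_K$
independently from the distribution $\nu_0(L)D(L)/Z$. Under this distribution
the variables $Y_0=1/D$ and $Y_f=\Delta_f/(v(f)D)$ have means $1/Z$ and
$\E_{\nu_0}\Delta_f/(v(f)Z)$. They are $O(1)$, and there are $N^{O(1)}$ of them.
Let $\gamma=c\delta/Z^2$ with a small $c=c(d)$. By Hoeffding's inequality there
is a sample of size $K\ll\ell\gamma^{-2}$ whose averages $\bar Y_0,\bar Y_f$ are
all within $\gamma$ of these means. Let $\nu$ give $L_k$ a weight proportional to
$1/D(L_k)$. Then
\[
\frac{\E_\nu\Delta_f}{v(f)}=\frac{\bar Y_f}{\bar Y_0}
=\frac{\E_{\nu_0}\Delta_f}{v(f)}+O(\gamma Z^2).\qedhere
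\]
\end{proof}

To absorb this error we need one bounded function of the lattice that correlates
positively with every $\Delta_f$ whose factors have small width. For the rest of
the section let
\[
T=\ell^{6d^2},\qquad M=N/T.
\]
Fix $s\in\{2,\dots,d\}$ and put $\Omega=(\F^*)^s\subset\Z^s$. We first control an
arithmetic coincidence. Call $h\in\Omega$ \emph{exceptional} if there is
$h'\in\Omega$ with $r(h')\le\min(M,4^sr(h))$ that is proportional to $h$ modulo
$N$ but not over $\mathbb{Q}$. This leads to the congruence
$x_1x_2\equiv x_3x_4$ studied in \cite{ACZ96}. We need only those solutions that
are not equalities, and we count them with a special case of Shiu's theorem
\cite{Shi80}: if $\tau$ is the divisor function, $\gcd(a,q)=1$, $q<y^{9/10}$ and
$x^{1/10}<y\le x$, then for large $x$
\begin{equation}\label{Shiu}
\sum_{x-y<m\le x,\ m\equiv a\ (\mathrm{mod}\ q)}\tau(m)^2\ll\frac yq(\log x)^3.
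\end{equation}

\begin{lemma}\label{Exceptional}
The sum of $1/r(h)$ over all exceptional $h$ is $O(\ell^{2s+3}/T)$.
\end{lemma}

\begin{proof}
Restrict $h$ and $h'$ to dyadic ranges $H_i\le|h_i|<2H_i$ and
$H_i'\le|h'_i|<2H'_i$. There are $O(\ell^{2s})$ choices of ranges, and we may
assume that $r(H')\le M$ and $r(H')\ll r(H)$. It suffices to show that each
choice contains $O(r(H)\ell^3/T)$ pairs $(h,h')$.

Some $2\times2$ minor of the pair is a nonzero multiple of $N$. After
relabelling, $h_1h_2'-h_2h_1'=jN$ with $j\ne0$, and
$U:=H_1H_2'\ge Y:=H_2H_1'$. Then $|j|\le J:=8U/N$, so we may assume $J\geq 1$.
Put $P=H_1H_2$ and $P'=H_1'H_2'$, so that $JY=8PP'/N$. With $k=h_2h_1'$, the
number $Z$ of quadruples $(h_1,h_2,h_1',h_2')$ satisfies
\[
Z\ll\sum_{0<|j|\le J}\ \sum_{|k|\le4Y,\ N\nmid k}
\big(\tau(|k|)^2+\tau(|k+jN|)^2\big).
\]
Here $|k+jN|\le12U\le3N^2$. By the divisor bound, $Z\ll JY\Theta$ with
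$\Theta=N^{1/10}$.

If $\min(P,P')\ge N^{4/5}$, we may instead take $\Theta=\ell^3$. For the terms
$\tau(|k|)^2$ this is the classical mean value bound. For the other terms note
that $\max(J,Y)\ge N^{3/10}$. If $Y\ge N^{3/10}$, fix $j$ and apply \eqref{Shiu}
with $q=1$ and $y=8Y+1$. If $J\ge N^{3/10}$, fix $k$ and apply it with $q=N$,
$a=\pm k$ and $x=y=12U\ge N^{13/10}$.

The quadruple determines the factor of proportionality modulo $N$. So for $i\ge3$
each of $h_i,h_i'$ determines the other, and the number of pairs is
\[
\ll Z\min\Big(\frac{r(H)}P,\frac{r(H')}{P'}\Big)
\ll\frac{Z\,r(H)}{\max(P,P')}\ll r(H)\,\frac{\min(P,P')\,\Theta}N.
\]
The last fraction is at most $N^{-1/10}$ if $\min(P,P')<N^{4/5}$. Otherwise it is
at most $\ell^3/T$, since $P'\le M$.
\end{proof}

\begin{proposition}\label{Tilt}
There is a function $\psi:\cL_s\to[-1,1]$ with $\E\psi=0$ such that
\[
\E(\psi\Delta_f)\ge v(f)/T
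\]
for every product $f$ of $s$ bumps $f_1,\dots,f_s$ of widths $w_i\le T^{-3}$.
\end{proposition}

\begin{proof}
Let $\cH$ be the set of all $H\in\{1,2,4,\dots\}^s$ with $\prod_i H_i\le M$, so
that $|\cH|\ll\ell^s$. Define
\[
\omega(y)=\frac1{|\cH|}\sum_{H\in\cH}\prod_{i=1}^s\Big(1-\frac{|y_i|}{H_i}\Big)_+
\quad(y\in\mathbb{R}^s),\qquad
\psi_1(L)=\max_{h\in L^\perp\cap\Omega}\omega(h).
\]
Both functions take values in $[0,1]$. If $h\in\Omega$ and $\omega(h)>0$, then
$r(h)\le M$. Hence $\E\psi_1\ll\ell^{s-1}/T$. The function $\omega$ is
nonincreasing in each $|y_i|$, and for $j_i\in\mathbb{N}_0$ the value
$\omega(2^{j_1},\dots,2^{j_s})$ is a nonincreasing function of $j_1+\dots+j_s$
alone. Rounding the $|h_i|$ up and the $|h_i'|$ down to powers of two, we obtain
for $h,h'\in\Omega$
\begin{equation}\label{Mono}
\omega(h')>\omega(h)\quad\Longrightarrow\quad r(h')\le\min(M,4^sr(h)).
\end{equation}
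Write $V=V(f)$. In the first three steps we prove that
\begin{equation}\label{Large}
\E(\psi_1\Delta_f)\gg\ell^{4s+1}/T\qquad\text{if }V>\ell^{-s}.
\end{equation}

\emph{Step 1: a sum over integer vectors.} By \eqref{Poisson},
\[
\E(\psi_1\Delta_f)=\sum_{h\ne0}\hat f(h)W(h)+O(\E\psi_1),\qquad
W(h)=N\,\E\big(\psi_11_{\{h\in L^\perp\}}\big)\in[0,2].
\]
By \eqref{Decay},
\begin{equation}\label{Axes}
\sum_{h\in\F^s\setminus\Omega}|\hat f(h)|\ll\ell^{s-1}T^{-3}.
\end{equation}
Now let $h\in\Omega$. Orthogonality of characters gives
$N\Prob(h\in L^\perp)=1+n(-1/n)^s=1+O(1/N)$. Let $\omega^*(h)$ be the maximum of
$\omega$ over the nonzero multiples of $h$ in $\F^s$. If $h\in L^\perp$, then
$\psi_1(L)=\omega^*(h)$, unless $L^\perp$ contains some $h'$ with $r(h')\le M$
that is linearly independent of $h$ over $\F$. For each such $h'$ we have
$\Prob(h,h'\in L^\perp)\le N^{s-2}/n^s$. Thus
\[
W(h)=\omega^*(h)+O(\ell^{s-1}/T).
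\]
Let $h^\circ=h/\gcd(h_1,\dots,h_s)$. Then
$\omega^*(h)\ge\omega(h^\circ)\ge\omega(h)$. Every $h'\in\Omega$ that is
proportional to $h$ over $\mathbb{Q}$ is an integer multiple of $h^\circ$, and so
has $\omega(h')\le\omega(h^\circ)$. By \eqref{Mono}, therefore,
$\omega^*(h)=\omega(h^\circ)$ unless $h$ is exceptional. Since
$|\hat f(h)|\le1/r(h)$, Lemma \ref{Exceptional} yields
\begin{equation}\label{Step1}
\E(\psi_1\Delta_f)=\mathfrak S+O(\ell^{2s+3}/T),\qquad
\mathfrak S=\sum_{h\in\Omega}\hat f(h)\,\omega(h^\circ).
\end{equation}

\emph{Step 2: removing the greatest common divisor.} Extend $\hat f$ periodically
and put $A_b(h)=\hat f(h)\omega(h/b)$ for $h\in\Z^s$. With the M\"obius function
$\mu$,
\[
\mathfrak S=\sum_{b,m\ge1}\mu(m)\sum_{h\in\Omega\cap bm\Z^s}A_b(h).
\]
The inner sum is $O((bm)^{-s}\ell^s)$. As $s\ge2$, restricting $b$ and $m$ to be
at most $B=\lfloor T/2\rfloor$ costs $O(\ell^s/T)$.

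Let $b\le B$. Then $bH_i\le N/2$ for all $H\in\cH$, so $A_b$ is supported in
$(-N/2,N/2)^s$. It is the average over $H\in\cH$ of the products
$\prod_i\alpha_i(h_i)$, where
\[
\alpha_i(k)=\hat f_i(k)\Big(1-\frac{|k|}{bH_i}\Big)_+ .
\]
The function $f_i(x)(e(-x/N)-1)$ has supremum and variation $O(w_i)$, because
$f_i$ vanishes for $|x|>2w_iN$. Hence
$|\hat f_i(k+1)-\hat f_i(k)|\ll w_i/\max(1,|k|)$ for $k\in\F$. Together with
\eqref{Decay} this gives $\sum_k|\alpha_i(k)|\ll\ell$ and
$\sum_k|\alpha_i(k+1)-\alpha_i(k)|\ll w_i\ell$. So, with the unit vectors
$\mathbf e_i$,
\[
\sum_{i=1}^s\sum_{h\in\Z^s}|A_b(h+\mathbf e_i)-A_b(h)|\ll\ell^sT^{-3}.
\]
For any $q\in\mathbb{N}$ and $h\in q\Z^s$, compare $A_b(h)$ with the average of
$A_b$ over the cube $h+\{0,\dots,q-1\}^s$. The difference is at most the sum of
the absolute increments of $A_b$ inside that cube. Therefore
\[
\sum_{h\in q\Z^s}A_b(h)=q^{-s}\sum_{h\in\Z^s}A_b(h)+O(\ell^sT^{-3}).
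\]
We use this with $q=bm$, and also \eqref{Axes}, for each of the $B^2$ pairs
$(b,m)$. The result is
\begin{equation}\label{Step2}
\mathfrak S=\Big(\sum_{m\le B}\frac{\mu(m)}{m^s}\Big)
\sum_{b\le B}b^{-s}\sum_{h\in\Z^s}A_b(h)+O(\ell^s/T).
\end{equation}
The first factor is at least $2-\zeta(2)>1/3$.

\emph{Step 3: positivity.} With $a=bH_i$ we have
\[
\sum_k\alpha_i(k)=\frac1{Na}\sum_{x\in\F}f_i(x)\Phi_a(x)\ge0,
\]
and this sum is at least $aw_i/6$ if $aw_i\le1/4$. So every pair $(b,H)$
contributes a nonnegative amount to the main term of \eqref{Step2}. Let
$V>\ell^{-s}$ and $b_0=\lceil\ell\,T^{1/s}\rceil$, and note that $2b_0\le B$. For
$b_0\le b\le2b_0$ choose $H_i\in\{1,2,4,\dots\}$ with $1/8<bH_iw_i\le1/4$. This is
possible since $bw_i\le T^{-2}$. Then $\prod_i H_i\le b^{-s}N/V\le M$, so
$H\in\cH$, and hence $\sum_hA_b(h)\gg\ell^{-s}$. The main term of \eqref{Step2} is
thus
\[
\gg\ell^{-s}b_0^{1-s}\gg\ell^{1-2s}\,T^{1/s}/T\ge\ell^{4s+1}/T.
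\]
Since $4s+1>2s+3$, \eqref{Large} follows from \eqref{Step1}.

\emph{Step 4: small volumes.} Let $\psi_2$ be the indicator function of the set of
lattices that contain some $x\ne0$ with $r(x)\le2^sN^{s-1}\ell^{-s}$. A union
bound gives $\E\psi_2\ll1/\ell$. Put
\[
\tilde\psi=\tfrac12\big(\psi_1+\ell^sT^{-1}\psi_2\big),\qquad
\psi=\tilde\psi-\E\tilde\psi.
\]
Since $\E\Delta_f=0$, we have $\E(\psi\Delta_f)=\E(\tilde\psi\Delta_f)$. If
$V>\ell^{-s}$, the claim follows from \eqref{Large}, because
$\E|\Delta_f|\ll\ell^s$ by Lemma \ref{Envelope} in dimension $s$. If
$V\le\ell^{-s}$, then $\psi_2=1$ on every lattice that meets the support of $f$.
Hence
\[
\E(\psi_2\Delta_f)=\frac nN\,V(1-\E\psi_2)\ge\frac V2.
\]
On the other hand $\Delta_f\ge-V$, so $\E(\psi_1\Delta_f)\ge-O(\ell^{s-1}V/T)$.
Thus $\E(\psi\Delta_f)\gg\ell^sV/T$, which proves the claim in this case too.
\end{proof}

\begin{theorem}\label{Main}
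For every $d\ge2$ and every sufficiently large prime $N$ there is an admissible
distribution supported on at most $(\log N)^{100d^3}$ lattices.
\end{theorem}

\begin{proof}
For $u\subseteq[d]$ with $|u|\ge2$, let $\psi_u(L)$ be the function of Proposition
\ref{Tilt} with $s=|u|$, evaluated at the projection of $L$ onto the coordinates
in $u$. Put $\varepsilon=T^{-5}$, and let $\nu_0$ have the density
\[
1-\sum_{|u|\ge2}\varepsilon^{|u|}\psi_u\in[0,2]
\]
with respect to the uniform distribution. Let $\nu$ be given by Lemma
\ref{Thinning} with $\delta=\varepsilon^{d+1}$. Its support has size
$O(\ell^{4d+1+60d^2(d+1)})$, which is at most $\ell^{100d^3}$. We verify
\eqref{Crit}.

If $a_i=b_i=1$ for some $i$, the left side of \eqref{Crit} is zero. Otherwise
$t_i=t_{a_i,b_i}1_{\F^*}$ is a bump. Its width $w_i$ satisfies
$\max(a_i,b_i)/N=w_i+(1-w_i)/N$. Write $t_u=\prod_{i\in u}t_i(x_i)$ and
$t=t_{[d]}$. The left side of \eqref{Crit} equals
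$\prod_iw_i+\E_\nu\Delta_t/n$. Expanding the right side, we see that it is enough
to prove
\begin{equation}\label{Goal}
\E_\nu\Delta_t\le\Gamma:=\frac12\sum_{i=1}^d(1-w_i)\prod_{j\ne i}w_j.
\end{equation}
Under the uniform distribution the $X_i$ are independent, and $\psi_u$ is a
function of $(X_i)_{i\in u}$ with mean zero. Hence
\begin{equation}\label{Mean}
\E_{\nu_0}\Delta_t=-\sum_{|u|\ge2}\varepsilon^{|u|}\,
\E(\psi_u\Delta_{t_u})\prod_{i\notin u}w_i.
\end{equation}

\emph{Case 1: $\min_iw_i\le1/2$.} For nonempty $u$ let
\[
q_u=\varepsilon^{|u|}v(t_u)\prod_{i\notin u}w_i
=\varepsilon^{|u|}\min\Big(\prod_{i\notin u}w_i,\,V(t)\Big),
\qquad q=\max_{u\neq\emptyset}q_u.
\]
Call $u$ narrow if $|u|\ge2$ and $w_i\le T^{-3}$ for all $i\in u$. If $|u|\ge2$
and some $i\in u$ has $w_i>T^{-3}$, then
$q\ge q_{u\setminus\{i\}}\ge(w_i/\varepsilon)q_u\ge T^2q_u$. The error from
thinning is at most $\delta v(t)=\varepsilon q_{[d]}\le\varepsilon q$. In
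\eqref{Mean} we apply Proposition \ref{Tilt} to the narrow sets and Lemma
\ref{Envelope} to the others. This gives
\[
\E_\nu\Delta_t\le-\frac1T\sum_{u\text{ narrow}}q_u+O(\ell^dT^{-2}q).
\]
If the maximum $q$ is attained at a set with $|u|\ge2$, then this set is narrow
and the right side is negative. Otherwise
$q\le\varepsilon\max_i\prod_{j\ne i}w_j\le4\varepsilon\Gamma$, because the last
maximum is attained where $w_i$ is smallest. Either way \eqref{Goal} holds.

\emph{Case 2: all $w_i>1/2$.} Put $z=\sum_i(1-w_i)$, so that $\Gamma\ge2^{-d}z$.
By \eqref{Compl} we can write $t_i=1-\theta_if_i$ on $\F^*$, with a bump $f_i$ and
$\theta_i\in[0,1]$. Then $\theta_iw(f_i)=1-w_i$. With
$\theta_u=\prod_{i\in u}\theta_i$ and $f_u=\prod_{i\in u}f_i(x_i)$,
\begin{equation}\label{Expand}
\Delta_{t_u}=\sum_{u'\subseteq u,\ |u'|\ge2}(-1)^{|u'|}\theta_{u'}\Delta_{f_{u'}}.
\end{equation}
Now let $q_u=\theta_uv(f_u)$ and $q=\max_{|u|=2}q_u$. Enlarging $u$ does not
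increase $q_u$, so $q_u\le q$ whenever $|u|\ge2$. By \eqref{Expand} and Lemma
\ref{Envelope}, the error from thinning and the terms of \eqref{Mean} with
$|u|\ge3$ are all $O(\varepsilon^3\ell^dq)$.

For a pair $u$ we have $\Delta_{t_u}=\theta_u\Delta_{f_u}$. Call the pair narrow
if $w(f_i)\le T^{-3}$ for both $i\in u$. If it is not narrow, then
$q_u\le\min_{i\in u}\theta_i\le T^3z$. Proposition \ref{Tilt} and Lemma
\ref{Envelope} give
\[
\E_\nu\Delta_t\le-\frac{\varepsilon^2}{2^dT}\sum_{u\text{ narrow}}q_u
+O(\varepsilon^2\ell^dT^3z)+O(\varepsilon^3\ell^dq).
\]
Since $q\le\sum_{u\text{ narrow}}q_u+T^3z$, the last term is absorbed by the first
two. Hence $\E_\nu\Delta_t\le O(\ell^dT^{-7}z)\le\Gamma$.
\end{proof}

\section{Minimal Randomness of the Generating Vector}

\subsection{Arbitrary Probabilities}

The next bound is in the spirit of Roth's theorem \cite{Rot54}. The estimate
\eqref{Classical} in its proof is classical, and we include the argument for
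completeness.

\begin{theorem}\label{Collision}
Every admissible $\nu$ satisfies $\sum_L\nu(L)^2\ll(\log N)^{1-d}$. In particular,
$K(N,d)\gg(\log N)^{d-1}$.
\end{theorem}

\begin{proof}
For $0\le k\le n$ the sets $\{1,\dots,k\}$ and $-\{1,\dots,n-k\}$ partition
$\F^*$. One such partition in each coordinate splits $(\F^*)^d$ into $2^d$ boxes
$I$. By \eqref{Corner}, each of them has $\Prob_\nu(X\in I)-|I|/n^d\le d/N$. These
differences add up to zero, so each is $O(1/N)$ in absolute value. By inclusion
and exclusion,
\[
\Prob_\nu(X\in I)-|I|/N^d=O(1/N)
\]
for every product $I\subseteq\F^d$ of cyclic intervals.

Put $\sigma(h)=\Prob_\nu(h\in L^\perp)$, so that
$\E_\nu e(h\cdot X/N)=(N\sigma(h)-1)/n$. Parseval's identity, applied to the
translates of a box with side lengths $a_i$, gives
\[
\sum_{h\ne0}\Big(\frac{N\sigma(h)-1}n\Big)^2\prod_i\frac{\Phi_{a_i}(h_i)}{N^2}
\ll N^{-2}.
\]
The average of $\Phi_a(k)$ over $a\in[N]$ is $1/(2\sin^2(\pi k/N))$ for $k\ne0$,
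and at least $N^2/3$ for $k=0$. We average over all side lengths and use
$\sum_hr(h)^{-2}\ll1$ to obtain
\[
\sum_L\nu(L)^2\sum_{0\ne h\in L^\perp}\frac1{r(h)^2}
\le\sum_{h\ne0}\frac{\sigma(h)^2}{r(h)^2}\ll N^{-2}.
\]
It remains to show that every lattice satisfies
\begin{equation}\label{Classical}
\sum_{0\ne h\in L^\perp}r(h)^{-2}\gg\ell^{d-1}N^{-2}.
\end{equation}
Let $2^{k-1}<N<2^k$. There are $\gg\ell^{d-1}$ vectors $j\in\{0,\dots,k-2\}^d$
with sum $k$. For each of them the pigeonhole principle gives a nonzero
$h\in L^\perp$ with $|h_i|<2^{j_i}$ for all $i$. A given $h$ arises from at most
$(1+\log_2(2^k/r(h)))^{d-1}\ll(N/r(h))^2$ vectors $j$. This proves
\eqref{Classical}. The bound on $K(N,d)$ follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Poor Lattices and Equal Probabilities}

\begin{theorem}\label{Poor}
For every admissible $\nu$ there is a lattice $L$ with
\[
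\rho(L)\ll\sqrt N\log N\qquad\text{and}\qquad0<\nu(L)\ll\frac{\log N}{\sqrt N}.
\]
In particular, $\Keq(N,d)\gg\sqrt N/\log N$. The constants are absolute.
\end{theorem}

\begin{proof}
Projection onto two coordinates preserves admissibility, and it decreases neither
the Zaremba index nor the probability of a lattice. So let $d=2$. Keep the
notation $\sigma(h)$ and put, for $a,b\in[N]$,
\begin{align*}
G(a,b)&=\frac1{Nab}\sum_{h\ne0}\sigma(h)\Phi_a(h_1)\Phi_b(h_2)\\
&=1-\frac{ab}N+n\,\E_\nu\big(t_{a,a}(X_1)t_{b,b}(X_2)\big).
\end{align*}
The second equality follows from \eqref{Poisson} and $\hat t_{a,a}=\Phi_a/(aN)$.
The two expressions and \eqref{Crit} show that
\begin{equation}\label{GBounds}
\max(0,1-ab/N)\le G(a,b)\le1.
\end{equation}

Let $a,b\le N/4$ and $\phi_a=1-t_{N-a,a}$. By \eqref{Compl}, $\phi_a$ has mean
$a/n$ on $\F^*$, and
$t_{2a,2a}(x)-t_{a,a}(x)=\frac12(\phi_a(x)+\phi_a(-x))$. We apply \eqref{Crit} to
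the products $(1-\phi_a(\pm x_1))(1-\phi_b(\pm x_2))$. For all four choices of
signs this gives
\[
\E_\nu\big(\phi_a(\pm X_1)\phi_b(\pm X_2)\big)\le\frac{ab}{N^2}+\frac{a+b}{nN}.
\]
Averaging over the signs, we get
\begin{equation}\label{Submod}
G(2a,2b)-G(2a,b)-G(a,2b)+G(a,b)\le\frac{a+b}N.
\end{equation}
Let $A=\lfloor\sqrt N/2\rfloor$, and let $B=2^kA$ with $k$ maximal subject to
$B\le N/(8\log_2N)$. Summing \eqref{Submod} over $a,b\in\{A,2A,4A,\dots,B/2\}$
gives
\[
G(B,B)-G(B,A)-G(A,B)+G(A,A)\le2kB/N\le1/4.
\]
By \eqref{GBounds}, $G(A,A)\ge3/4$ and $G(B,B)\ge0$. So, after exchanging the
coordinates if necessary, $G(A,B)\ge1/4$.

We show that this requires a short dual vector. For $1\le H_1,H_2\le N$ we use
$G(a_1,a_2)\le1$ with $a_i=\max(1,\lfloor N/(2H_i)\rfloor)$. The lower bound for
$\Phi_a$ then gives
\begin{equation}\label{Mass}
\sum_{h\ne0,\ |h_1|\le H_1,\ |h_2|\le H_2}\sigma(h)\ll\frac{H_1H_2}N.
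\end{equation}
In particular, $\nu(L)\ll\rho(L)/N$ for every $L$. Let $\rho$ be the least Zaremba
index in the support of $\nu$. Split the sum defining $G(A,B)$ into dyadic ranges
$H_i/2<\max(1,|h_i|)\le H_i$. Only ranges with $H_1H_2\ge\rho$ contribute. Put
$\xi_1=H_1A/N$, $\xi_2=H_2B/N$ and $\xi=\rho AB/N^2$. By \eqref{Mass} and the upper
bound for $\Phi_a$,
\[
G(A,B)\ll\sum_{H:\ \xi_1\xi_2\ge\xi}\ \prod_{i=1}^2\min(\xi_i,\xi_i^{-1})
\le\xi^{-1/2}\sum_H\prod_{i=1}^2\min(\xi_i^{3/2},\xi_i^{-1/2})\ll\xi^{-1/2}.
\]
Hence $\xi\ll1$, that is, $\rho\ll\sqrt N\ell$. A lattice of index $\rho$ in the
support of $\nu$ has both asserted properties. Finally, each lattice on a list of
length $K$ has probability at least $1/K$.
\end{proof}

\begin{remark}
The lattices of index $O(\sqrt N\log N)$ form a fraction $O((\log N)^d/\sqrt N)$
of $\cL_d$. Discarding them destroys pairwise negative dependence, no matter how
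the remaining lattices are weighted.
\end{remark}

\begin{corollary}
Fix $d\ge2$. The least entropy of an admissible distribution has exact order
$\log\log N$. So has the least expected number of fair coin tosses with which an
admissible distribution can be sampled. In contrast, if an admissible distribution
can be sampled with never more than $k$ tosses, then
$k\ge\frac12\log_2N-\log_2\log N-O(1)$.
\end{corollary}

\begin{proof}
The entropy $\mathrm H$ of $\nu$, in bits, lies between $-\log_2\sum_L\nu(L)^2$
and the binary logarithm of the size of the support. So the first claim follows
from Theorems \ref{Main} and \ref{Collision}. By Knuth and Yao \cite{KY76}, the
least expected number of tosses needed to sample $\nu$ lies between $\mathrm H$
and $\mathrm H+2$. With at most $k$ tosses all positive probabilities are at least
$2^{-k}$, and Theorem \ref{Poor} gives the last claim.
\end{proof}

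\subsection{Growing Dimension}\label{SecDim}

Now let $N$ be any fixed odd prime. Put $\beta(x)=N/(|x|+1)$, and let
\[
\kappa_N=\Big(\prod_{x\in\F^*}\beta(x)\Big)^{1/n}
=N\Big(\big(\tfrac{N+1}2\big)!\Big)^{-2/(N-1)}.
\]
The inequality $m!\ge(m/e)^m$ shows that $\kappa_N<2e$, and Stirling's formula
shows that $\kappa_N\to2e$ as $N\to\infty$.

\begin{theorem}\label{HighDim}
There is a constant $C_N$ such that for all $d\ge2$
\[
\frac{\kappa_N^d}{N-1}\le K(N,d)\le\Keq(N,d)\le\kappa_N^d\exp(C_N\sqrt d).
\]
\end{theorem}

\begin{proof}
Let $\nu$ be admissible. By \eqref{Corner}, every $x\in L^*$ satisfies
$\nu(L)/n=\Prob_\nu(X=x)\le\prod_i\beta(x_i)^{-1}$. As $x$ runs through $L^*$, each
$x_i$ runs through $\F^*$. Taking the geometric mean over $x$ therefore gives
$\nu(L)\le n\kappa_N^{-d}$. This proves the lower bound.

For the upper bound put $\gamma=n^{-2}$ and $\Lambda=\kappa_N^d\exp(C\sqrt d)$.
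Call $L$ typical if $\prod_i\beta(x_i)\le\Lambda$ for all $x\in L^*$. For uniform
$g$ and fixed $k\in\F^*$, the variables $\log\beta(kg_i)$ are independent and
identically distributed with mean $\log\kappa_N$. By Chebyshev's inequality and a
union bound over $k$, we can choose $C=C(N)$ so that a uniform lattice is typical
with probability at least $1-\gamma/2$.

If $\max(a_i,b_i)=N$ for all $i$, then \eqref{Crit} holds for every $\nu$. For any
other pair $(a,b)$ it says that $\E_\nu Y\le1$, where
\[
Y(L)=\frac1n\sum_{x\in L^*}\prod_{i=1}^d\frac{N\,t_{a_i,b_i}(x_i)}{m_i},
\qquad m_i=\max(a_i,b_i).
\]
We have $\E Y=\prod_i\big(1-\frac{N-m_i}{nm_i}\big)\le1-\gamma$. So the mean of $Y$
over the typical lattices is at most $1-\gamma/2$. Since $t_{a_i,b_i}(x_i)=0$
unless $|x_i|+1\le m_i$, the $i$-th factor in $Y$ is at most $\beta(x_i)$. Hence
$0\le Y\le\Lambda$ on typical lattices.

Draw $K$ typical lattices independently and uniformly. By Bernstein's inequality,
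the average of $Y$ over them exceeds $1$ with probability at most
$\exp(-c\gamma^2K/\Lambda)$, where $c>0$ is absolute. There are fewer than $N^{2d}$
pairs $(a,b)$ to consider. So an admissible list of length $K$ exists as soon as
$K\ge2d\Lambda\log N/(c\gamma^2)$.
\end{proof}

Thus in high dimension fewer than $\log_2(2e)<2.45$ random bits per coordinate
suffice to choose the generating vector, whatever $N$ is. The uniform choice uses
$\log_2(N-1)$ bits per coordinate.

\begin{remark}
Our upper bounds are existence statements, and Theorem \ref{Main} is purely
asymptotic. They concern \eqref{PND}, and not the conditional negative quadrant
dependence that is also established in \cite{WG19}. We have not tried to optimize
the exponent $100d^3$. The correct power of $\log N$ in $K(N,d)$ and the correct
power of $N$ in $\Keq(N,d)$ remain open.
\end{remark}

\end{document}
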